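\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}

\title{The Critical Discount Factor of Off-policy Bellman Error Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gong, Yang and Wang proved that centered temporal difference learning (CTD) converges on-policy, with independent samples and two separated time scales. We determine how far convergence extends off-policy, along a single trajectory and for any limiting ratio of the two step sizes. With arbitrary features and importance ratios at most $\bar\rho$, CTD converges on every instance if and only if $\gamma^2\bar\rho\le1$. Our main result concerns tabular or aggregated features and unrestricted behavior policies. If the centering step size is at least of the order of the value step size, CTD converges on every instance if and only if $\gamma\le\gamma_*$. The universal constant $\gamma_*$ has an explicit variational definition and satisfies $0.84<\gamma_*<0.85$. Above it, we find the safe range of step-size ratios, which is sharp as the number of states grows. We also give a counterexample to the convergence theorem stated for the off-policy CTDC algorithm, and repair that algorithm with one additional weight.
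\end{abstract}

\section{Introduction}

Value functions in long-horizon reinforcement learning contain a large offset that is common to all states and irrelevant to decisions. Learning this offset separately can speed up training considerably. Since much training is off-policy, it is important to know when the separation is safe.

For the average reward criterion, \citet{wan} introduced differential TD learning and proved its convergence with step sizes indexed by visit counts. \citet{blaser} removed the visit counts on-policy and gave sufficient conditions off-policy. \citet{antrobius} characterized the stability region of the off-policy mean dynamics for a given instance, and constructed an instance on which they are unstable.

For the discounted criterion, \citet{devraj} analyzed relative Q-learning. \citet{naik} proposed reward centering and proved convergence for tabular Q-learning with per-state--action step sizes. \citet{chen} identified value-based reward centering with Bellman error centering. Their Theorem~4.1 gives convergence of linear CTD on-policy, with i.i.d.\ data, two time scales and a nonsingular key matrix. Off-policy, they analyze CTD only on two states, and their Theorem~5.1 asserts convergence of a gradient-corrected variant, CTDC. Later, \citet{sakha} proved on-policy stability of linear relative TD, and \citet{kobeissi} obtained rates for a pairwise centered TD method. For uncentered methods, \citet{mahadevan} proved two-time-scale convergence under Markov noise, and \citet{overmars} gave a discount bound for off-policy TD on reversible chains.

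These works leave three questions open.
(1) For which discount factors and policies does off-policy CTD converge? To our knowledge, this is open even in the tabular case.
(2) How does the answer depend on the ratio of the step sizes?
(3) Is CTDC a valid alternative where CTD fails?

\textbf{Our contributions} answer them.
(1) Theorem~\ref{thm:conv} extends Theorem~4.1 of \citet{chen} to off-policy Markov data, singular key matrices and every limiting step-size ratio. In particular, tabular CTD converges under every exploring behavior policy when $\gamma\le\gamma_*$.
(2) Theorem~\ref{thm:div} shows that the conditions are sharp, by proving almost sure divergence of the stochastic iterates. For every $\gamma>\gamma_*$, including $\gamma=0.9$, centering can destabilize tabular TD.
(3) Theorem~\ref{thm:ctdc} shows that Theorem~5.1 of \citet{chen} is false as stated, and proves its conclusion for a corrected algorithm under Markov sampling.

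\section{Background}

\subsection{Markov Decision Process}

Consider a finite MDP with state set $S$, reward function $R(s,a,s')$ and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P$, expected reward vector $R^\pi$ and value function $V^\pi=(I-\gamma P)^{-1}R^\pi$. The behavior policy $\mu$ has transition matrix $P^\mu$, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$. The data are triples $\xi_k=(s_k,a_k,s_k')$, where $a_k\sim\mu(\cdot|s_k)$ and $s'_k$ is the resulting state. Write
\[
r_k=R(\xi_k),\qquad \rho_k=\frac{\pi(a_k|s_k)}{\mu(a_k|s_k)},\qquad
\bar\rho=\max_{\mu(a|s)>0}\frac{\pi(a|s)}{\mu(a|s)}.
\]

\begin{assumption}\label{as:data}
The matrix $P^\mu$ has a stationary distribution $d>0$. Either the $\xi_k$ are i.i.d.\ with $s_k\sim d$, or $P^\mu$ is irreducible and $s_{k+1}=s_k'$ (Markov sampling).
\end{assumption}

No ergodicity of $P$ is required. Let $D=\diag(d)$. The feature matrix $\Phi$ has rows $\phi(s)^\top$, with $\phi(s)\in\mathbb R^m$, and may have any rank. It is a \emph{state aggregation} if its columns are the indicators of a partition of $S$ into $m$ nonempty cells. The tabular case is $\Phi=I$. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part.

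\subsection{Bellman Error Centering}

Put $\phi_k=\phi(s_k)$, $\phi_k'=\phi(s_k')$ and $\delta_k=r_k+(\gamma\phi_k'-\phi_k)^\top\theta_k$. The CTD algorithm is
\begin{equation}\label{eq:ctd}
\theta_{k+1}=\theta_k+\alpha_k\rho_k(\delta_k-\omega_k)\phi_k,\qquad
\omega_{k+1}=\omega_k+\beta_k\rho_k(\delta_k-\omega_k).
\end{equation}
The centering operator is $\mathcal CV=V-(d^\top V)\one$. A \emph{centered TD fixpoint} is a solution of $A\theta=b$, where
\[
A=\Phi^\top(D-dd^\top)(I-\gamma P)\Phi,\qquad b=\Phi^\top(D-dd^\top)R^\pi .
\]

\begin{assumption}\label{as:step}
Each step-size sequence is deterministic, positive, square summable and not summable. Under Markov sampling it also has finite total variation, as every nonincreasing sequence of step sizes does. The limit $c=\lim_k\alpha_k/\beta_k\in[0,\infty]$ exists.
\end{assumption}

\citet{chen} take $c=0$. \citet{naik} take $\beta_k=\eta\alpha_k$, so that $c=1/\eta$.

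\section{The Critical Discount Factor}

\subsection{Revisiting Centered TD}\label{sec:reduction}

The variable $\omega$ acts as the weight of a constant feature. This observation is not new; see \citet{deasis} for differential TD. Define
\[
U_k=\Phi\theta_k+\frac{\omega_k}{1-\gamma}\one,
\qquad\text{so that}\qquad
\delta_k-\omega_k=r_k+\gamma U_k(s_k')-U_k(s_k).
\]
Let the columns of $X$ be a basis of $\mathcal F=\operatorname{span}(\Phi,\one)$, and let $\chi(s)^\top$ be the rows of $X$. Write $\Phi=XL$, $\one=Xe$ and $U_k=Xu_k$. Since $\phi(s)=L^\top\chi(s)$ and $e^\top\chi(s)=1$, recursion \eqref{eq:ctd} gives
\begin{equation}\label{eq:u}
u_{k+1}=u_k+(\alpha_kK_1+\beta_kK_2)\,\rho_k\chi(s_k)\big(r_k+(\gamma\chi(s_k')-\chi(s_k))^\top u_k\big),
\end{equation}
where $K_1=LL^\top$ and $K_2=ee^\top/(1-\gamma)$. The sum $K_1+K_2$ is positive definite. The stationary mean of the linear part of the increment is
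\[
M_k=-(\alpha_kK_1+\beta_kK_2)B,\qquad B=X^\top D(I-\gamma P)X .
\]

The next lemma reduces the behavior of such recursions to an eigenvalue question. It is proved in Appendix~\ref{app:sa}.

\begin{lemma}\label{lem:sa}
Let $(\xi_k)$ be i.i.d.\ or an irreducible Markov chain, on a finite set. Consider
\[
Z_{k+1}=Z_k+\sum_{j}a_k^j\big(N_j(\xi_k)Z_k+g_j(\xi_k)\big),
\]
where the finitely many deterministic sequences $a^j$ are positive, square summable and, in the Markov case, of finite total variation. Suppose $\E g_j=0$ in the stationary law. Suppose that, in fixed linear coordinates $Z=(x,y)$,
\begin{equation}\label{eq:block}
M_k:=\sum_ja_k^j\,\E N_j
=a_k\begin{pmatrix}H+o(1)&O(1)\\O(1)&O(1)\end{pmatrix}
+\begin{pmatrix}0&0\\0&J_k\end{pmatrix},
\end{equation}
where $a_k>0$, $\sum a_k=\infty$, and $y^\top J_ky\le-\nu_ka_k\|y\|^2$ with $\nu_k\to\infty$. Either block may be absent.
\begin{enumerate}
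\item[(i)] If $H$ is Hurwitz, then $Z_k\to0$ almost surely for every $Z_0$.
\item[(ii)] If $H$ has an eigenvalue with positive real part and all matrices $I+\sum_ja_k^jN_j(\xi)$ are invertible, then $\sup_k\|Z_k\|=\infty$ almost surely for Lebesgue-almost every $Z_0$.
\end{enumerate}
\end{lemma}

For $c\in(0,\infty]$, the mean matrix of \eqref{eq:u} has the form \eqref{eq:block} with $a_k=\alpha_k$, no $y$ block, and $H$ equal to
\begin{equation}\label{eq:Hc}
H_c=-(K_1+K_2/c)B .
\end{equation}
For $c=0$, note that $e^\top Be=1-\gamma$. Hence $\Gamma=K_2B$ is the projection onto $\operatorname{span}(e)$ along $\ker(e^\top B)$. Writing vectors as $x+ye$ with $e^\top Bx=0$ gives \eqref{eq:block} with $a_k=\alpha_k$, $J_k=-\beta_k$, and $H$ equal to
\begin{equation}\label{eq:H0}
H_0=-(I-\Gamma)K_1B\big|_{\ker(e^\top B)} .
\end{equation}

\subsection{On the Limit}

If $B$ is nonsingular, there is a unique $U^*=Xu^*\in\mathcal F$ with
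\begin{equation}\label{eq:fix}
X^\top D(R^\pi+\gamma PU^*-U^*)=0 .
\end{equation}
Then $Z_k=u_k-u^*$ satisfies a recursion as in Lemma~\ref{lem:sa}, with $\E g_j=0$. We say that \emph{CTD converges} if $B$ is nonsingular and $U_k\to U^*$ almost surely from every initialization.

This implies convergence to the centered TD fixpoint. Indeed, $\Phi\theta+\omega\one/(1-\gamma)$ solves \eqref{eq:fix} exactly when $\omega=d^\top(R^\pi-(I-\gamma P)\Phi\theta)$ and $A\theta=b$. So centered TD fixpoints $\theta^*$ exist, and $\mathcal C\Phi\theta_k=\mathcal CU_k\to\mathcal C\Phi\theta^*$ for each of them. Moreover,
\[
b-A\theta_k=\Phi^\top(D-dd^\top)(R^\pi+\gamma PU_k-U_k)\to0 .
\]
Thus $\theta_k\to A^{-1}b$ if $A$ is nonsingular. In the tabular case $U^*=V^\pi$.

We say that \emph{CTD diverges} at ratio $c$ if the following holds for all step sizes satisfying Assumption~\ref{as:step} with that ratio and with $\sup_k(\alpha_k+\beta_k)$ sufficiently small: for almost every $(\theta_0,\omega_0)$, we have $\sup_k\|\mathcal C\Phi\theta_k\|=\infty$ almost surely. Smallness is used only to make each update invertible.

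\subsection{Definition of the Thresholds}\label{sec:thresholds}

Let $\mathcal Z=\{z\in\mathbb C:|z-\frac12|\le\frac12,\ \Im z\le0\}$. This half-disk is the convex hull of the arc $\{e^{-\ii a}\cos a:0\le a\le\pi/2\}$. The points of the arc other than $0$ and $1$ are $(1+\ii\tau)^{-1}$ with $\tau>0$. Define
\[
\mathcal W_\gamma=\Big\{1+\sum_{k\ge1}\gamma^kz_1\cdots z_k:\ z_j\in\mathcal Z\Big\},\qquad
\mathcal R_\gamma=\overline{\operatorname{conv}}\{z_0w:\ z_0\in\mathcal Z,\ w\in\mathcal W_\gamma\},
\]
and $\kappa(\gamma)=\inf\{\Re w:w\in\mathcal W_\gamma\}$.

Replacing the $z_j$ by independent arc-valued random variables with the same means preserves the expectation of each product. Therefore $\kappa(\gamma)$ and $\mathcal R_\gamma$ are unchanged if all $z_j$ are restricted to the arc. In particular,
\[
\kappa(\gamma)=\inf_{a_1,a_2,\ldots\in[0,\pi/2]}
\Big[1+\sum_{k\ge1}\gamma^k\cos(a_1+\dots+a_k)\prod_{j=1}^k\cos a_j\Big].
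\]
The \textbf{critical discount factor} and the \textbf{critical ratio per state} are
\[
\gamma_*=\sup\{\gamma\in(0,1):\kappa(\gamma)\ge0\},\qquad
\ell(\gamma)=\max\{t\ge0:-t\in\mathcal R_\gamma\}.
\]
The following properties are proved in Appendix~\ref{app:num}.

\begin{lemma}\label{lem:const}
We have $\kappa(\gamma)\ge0$ if and only if $\gamma\le\gamma_*$, and $0.84<\gamma_*<0.85$. Also $(1-\gamma)\ell(\gamma)\le1$, and $(1-\gamma)\ell(\gamma)\to1$ as $\gamma\to1$.
\end{lemma}

\section{Proof of Convergence of Off-policy CTD}

This section gives three sufficient conditions for convergence. None requires projections or an assumption that the iterates stay bounded.

\begin{theorem}[Convergence of CTD]\label{thm:conv}
Under Assumptions~\ref{as:data} and~\ref{as:step}, CTD converges in each of the following cases.
\begin{enumerate}
\item[(a)] $\gamma^2\bar\rho\le1$. The features and $c$ are arbitrary.
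\item[(b)] $\Phi$ is a state aggregation and $\gamma\le\gamma_*$. The policies and $c$ are arbitrary.
\item[(c)] $\Phi$ is a state aggregation and $c>m\,\ell(\gamma)$. The policies and $\gamma$ are arbitrary.
\end{enumerate}
\end{theorem}

Theorem~4.1 of \citet{chen} is case (a) with $\bar\rho=1$, $c=0$, i.i.d.\ data and nonsingular $A$, after discarding states of zero stationary probability. Case (a) rests on the positive definiteness argument of \citet{tvr}. That argument is unavailable in (b) and (c), where $B+B^\top$ can be indefinite for any $\gamma>0$. There we use a scalar resolvent function, as \citet{antrobius} do for $\gamma=1$. The new step is to locate its values for all instances at once.

\begin{proof}
\emph{Case (a).} Let $\langle\cdot,\cdot\rangle_d$ be the $d$-weighted inner product. Entrywise, $P\le\bar\rho P^\mu$. Jensen's inequality and stationarity of $d$ give $\|PV\|_d^2\le\bar\rho\|V\|_d^2$. Hence, for $V\ne0$,
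\[
2\langle V,(I-\gamma P)V\rangle_d=\|V\|_d^2-\gamma^2\|PV\|_d^2+\|(I-\gamma P)V\|_d^2>0 .
\]
So $B$ is nonsingular, and $\Re\,(Bx)^*x>0$ for every complex $x\ne0$. Consequently,
\begin{equation}\label{eq:test}
\text{if $\lambda\,(Bx)^*x$ is a negative real number, then }\Re\lambda<0 .
\end{equation}

Suppose $0<c<\infty$ and $H_cx=\lambda x$ with $x\neq0$. With $p=Bx$ we have $\lambda p^*x=-p^*(K_1+K_2/c)p<0$. Thus $H_c$ is Hurwitz and Lemma~\ref{lem:sa}(i) applies.

Suppose $c\in\{0,\infty\}$. Let $K_f$ be the one of $K_1,K_2$ that carries the asymptotically larger step size, and let $K_s$ be the other. Put $\mathcal X=\ker(K_fB)$ and $\mathcal Y=\operatorname{range}K_f$. Then $B\mathcal X=\mathcal Y^\perp$. A vector $x\in\mathcal X\cap\mathcal Y$ has $x^\top Bx=0$ and so vanishes. By counting dimensions, $\mathcal X$ and $\mathcal Y$ are complementary.

The matrix $-K_fB$ vanishes on $\mathcal X$ and preserves $\mathcal Y$. If $y$ is an eigenvector of its restriction to $\mathcal Y$, with eigenvalue $\lambda$, then $p=By$ has $K_fp\ne0$, and $\lambda p^*y=-p^*K_fp<0$. By \eqref{eq:test} the restriction is Hurwitz. In a suitable basis of $\mathcal Y$ its symmetric part is therefore negative definite.

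Hence \eqref{eq:block} holds with $a_k$ the smaller step size and with $H$ the compression of $-K_sB$ to $\mathcal X$ along $\mathcal Y$. If $Hx=\lambda x$ with $x\ne0$, then $p=Bx$ is orthogonal to $\mathcal Y$, so
\[
\lambda p^*x=-p^*K_sp=-p^*(K_1+K_2)p<0 .
\]
Thus $H$ is Hurwitz, and Lemma~\ref{lem:sa}(i) applies again.

\medskip
\emph{Reduction for cases (b) and (c).} Take $X=\Phi$, so that $K_1=I$ and $e=\one$. Then $B=\hat D(I-\gamma\hat P)$, where $\hat D=\Phi^\top D\Phi$ is the diagonal matrix of cell probabilities and $\hat P=\hat D^{-1}\Phi^\top DP\Phi$ is stochastic. We drop the hats.

For $\Re\lambda\ge0$, let $z_j=d_j/(d_j+\lambda)$ and $\Lambda=\diag(z_j)$. As $|z_j|\le1$, the matrix
\[
\lambda I+B=(\lambda I+D)(I-\gamma\Lambda P)
\]
is invertible. So $H_\infty=-B$ is Hurwitz, which settles $c=\infty$ and shows that $B$ is nonsingular. Define
\[
g(\lambda)=(\lambda I+B)^{-1}d,\qquad G(\lambda)=\one^\top g(\lambda).
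\]
We claim that, for $0\le c<\infty$ and $\Re\lambda\ge0$,
\begin{equation}\label{eq:crit}
\lambda\text{ is an eigenvalue of }H_c\quad\Longleftrightarrow\quad G(\lambda)=-c .
\end{equation}
Let $x_\lambda=(\lambda I+B)^{-1}\one$. Since $B\one=(1-\gamma)d$, we have $\one^\top Bx_\lambda=(1-\gamma)G(\lambda)$. For $c>0$, the equation $H_cx=\lambda x$ reads
\[
(\lambda I+B)x=-\frac{\one^\top Bx}{c(1-\gamma)}\one .
\]
Every solution is a multiple of $x_\lambda$, and $x_\lambda$ is a solution exactly when $G(\lambda)=-c$. For $c=0$, by \eqref{eq:H0}, an eigenvector is a nonzero $x$ with $\one^\top Bx=0$ and $(\lambda I+B)x\in\operatorname{span}(\one)$. One exists exactly when $G(\lambda)=0$. This proves \eqref{eq:crit}.

By Lemma~\ref{lem:sa}(i), it remains to exclude $G(\lambda)=-c$ for $\Re\lambda\ge0$. By conjugation we may assume $\Im\lambda\ge0$. Then $1/z_j=1+\lambda/d_j$ has real part at least $1$ and nonnegative imaginary part, so $z_j\in\mathcal Z$. Let $j_0=j,j_1,j_2,\ldots$ be a Markov chain with transition matrix $P$. Expanding $g=(I-\gamma\Lambda P)^{-1}\Lambda\one$ in a Neumann series gives
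\begin{equation}\label{eq:path}
g_j(\lambda)=z_jw_j,\qquad
w_j=\E\Big[1+\sum_{k\ge1}\gamma^kz_{j_1}\cdots z_{j_k}\Big]\in\overline{\operatorname{conv}}\,\mathcal W_\gamma .
\end{equation}

\medskip
\emph{Case (c).} By \eqref{eq:path}, $G(\lambda)/m\in\mathcal R_\gamma$. So $G(\lambda)=-c$ would force $c\le m\,\ell(\gamma)$.

\medskip
\emph{Case (b).} Let $\mathcal Q=\{w:\Re w\ge0,\ \Im w\le0\}$. We first show that $\mathcal W_\gamma\subset\mathcal Q$. Every element has nonnegative real part, because $\kappa(\gamma)\ge0$. If $w\in\mathcal W_\gamma\cap\mathcal Q$ and $z\in\mathcal Z\subset\mathcal Q$, then
\begin{equation}\label{eq:im}
\Im(zw)=\Re z\,\Im w+\Im z\,\Re w\le0 .
\end{equation}
Hence $1+\gamma zw\in\mathcal W_\gamma\cap\mathcal Q$. Starting from $w=1$, induction covers all terminating series, and these are dense in $\mathcal W_\gamma$. So $\mathcal W_\gamma\subset\mathcal Q$, and every $w_j$ in \eqref{eq:path} lies in $\mathcal Q$.

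If $\lambda$ is real, \eqref{eq:path} gives $G(\lambda)>0$. If $\Im\lambda>0$, then $\Re z_j>0>\Im z_j$. By \eqref{eq:im}, $\Im g_j\le0$, with equality only if $w_j=0$. Since $g\ne0$, we get $\Im G(\lambda)<0$. In both cases $G(\lambda)\ne-c$.
\end{proof}

\section{Proof of Divergence beyond the Thresholds}

This section proves converses to the three cases of Theorem~\ref{thm:conv}.

\begin{theorem}[Sharpness]\label{thm:div}
The following hold under either sampling model.
\begin{enumerate}
\item[(a)] If $\gamma^2\bar\rho>1$, there is an instance with one feature and maximal importance ratio $\bar\rho$ on which CTD diverges at every ratio $c\in[0,\infty]$.
\item[(b)] If $\gamma>\gamma_*$, then $\ell(\gamma)>0$. For every $t\in(0,\ell(\gamma))$ there is $m_0$ such that, for all $m\ge m_0$ and all $c\in[0,tm]$, CTD diverges at ratio $c$ on some tabular instance with $m$ states.
\end{enumerate}
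In particular, for each fixed $c\in[0,\infty)$, tabular CTD converges on every instance if and only if $\gamma\le\gamma_*$.
\end{theorem}

\begin{proof}
All examples have zero rewards and nonnegative features. We first show that it suffices to find an eigenvalue of $H_c$ with positive real part. Given one, Lemma~\ref{lem:sa}(ii) makes $U_k$ almost surely unbounded for almost every $u_0$. The linear map $(\theta_0,\omega_0)\mapsto u_0$ is onto, so this holds for almost every $(\theta_0,\omega_0)$. The mean $\bar U_k=d^\top U_k$ satisfies
\[
\bar U_{k+1}=(1-\epsilon_k)\bar U_k+\epsilon_k\,\frac{\gamma\,\mathcal CU_k(s_k')-\mathcal CU_k(s_k)}{1-\gamma},\qquad
\epsilon_k=\rho_k\big(\beta_k+(1-\gamma)\alpha_kd^\top\Phi\phi_k\big).
\]
Eventually $\epsilon_k\in[0,1]$. So if $\mathcal CU_k$ were bounded, $U_k$ would be bounded too. Hence $\mathcal C\Phi\theta_k=\mathcal CU_k$ is unbounded.

\medskip
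\emph{Part (a).} Take states $0,\dots,n$ and two actions. The first sends $j$ to $j+1$ modulo $n+1$, and the second sends every state to $0$. The target policy always takes the first action. The behavior policy takes it with probability $1/\bar\rho$. Then $d_j=d_0\bar\rho^{-j}$ with $1-1/\bar\rho\le d_0\le1$.

Let $\phi(j)=\bar\rho^{j/2}$ and $X=(\Phi,\one)$. As $n\to\infty$, both $d^\top\Phi$ and $d^\top P\Phi$ stay bounded, while
\[
B_{11}=d_0\big(n+1-\gamma n\sqrt{\bar\rho}-\gamma\bar\rho^{-n/2}\big)\to-\infty .
\]
Fix $n$ so large that $B_{11}<0$ and $A=B_{11}-B_{12}B_{21}/B_{22}<0$. Here $B_{22}=1-\gamma$, $K_1=\diag(1,0)$ and $K_2=\diag(0,1/(1-\gamma))$. From \eqref{eq:Hc} and \eqref{eq:H0}, we have $H_0=-A$, we have $\det H_c=A/c<0$ for $0<c<\infty$, and $H_\infty$ has the eigenvalue $-B_{11}$. In every case there is a positive eigenvalue.

\medskip
\emph{Part (b), Step 1: the origin is interior to $\mathcal R_\gamma$.} Since $\kappa(\gamma)<0$, some nonzero $w\in\mathcal W_\gamma$ has argument $\vartheta\in(\pi/2,3\pi/2)$. The arguments of $w/(1+\ii\tau)$, $\tau>0$, fill the interval $(\vartheta-\pi/2,\vartheta)$, which meets $(\pi/2,\pi)$. So $\mathcal R_\gamma$ contains a point $p$ of the open second quadrant.

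The constant sequences $z_j=(1+\ii\tau)^{-1}$ give the points $(1-\gamma+\ii\tau)^{-1}\in\mathcal R_\gamma$, whose arguments fill $(-\pi/2,0)$. Choose one on each side of the ray through $-p$. Together with $p$ they span a triangle with $0$ in its interior. Thus $\ell(\gamma)>0$. By convexity, $[-t,0]$ lies in the interior of $\mathcal R_\gamma$ for every $t<\ell(\gamma)$.

\medskip
\emph{Step 2: reduction to finitely many paths.} A \emph{path} is a list $\tau=(\tau_0,\dots,\tau_n)$ of positive numbers with $n\ge1$. Put $\tau_l=\tau_n$ for $l>n$, and define
\[
h_\tau(\lambda)=\sum_{k\ge0}\gamma^k\prod_{l=0}^k\frac1{1+\lambda\tau_l}.
\]
This function is continuous on $\Re\lambda\ge0$, holomorphic on $\Re\lambda>0$, and positive for real $\lambda>0$. By the restriction to the arc in Section~\ref{sec:thresholds} and the uniform convergence of the series, the values $h_\tau(\ii)$ have closed convex hull $\mathcal R_\gamma$.

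A planar convex set and its closure have the same interior. So there are finitely many paths $\tau^1,\dots,\tau^J$, with functions $h_1,\dots,h_J$, such that $[-t,0]$ lies in the interior of $\operatorname{conv}\{h_j(\ii)\}$. By continuity there is $\lambda_0$ near $\ii$ with
\begin{equation}\label{eq:hull}
\Re\lambda_0>0,\qquad[-t,0]\subset\operatorname{conv}\{h_1(\lambda_0),\dots,h_J(\lambda_0)\}.
\end{equation}

\medskip
\emph{Step 3: the instance.} Suppose (b) fails along a sequence $m\to\infty$, with ratios $c_m\in[0,tm]$. Passing to a subsequence, assume $c_m/m\to t'\in[0,t]$. By \eqref{eq:hull}, choose a probability vector $(p_j)$ with $\sum_jp_jh_j(\lambda_0)=-t'$.

For the path $\tau^j=(\tau^j_0,\dots,\tau^j_{n_j})$, create states $(j,1),\dots,(j,n_j)$. Under $P$ each moves to the next, and the last is absorbing. Divide the other $m-\sum_jn_j$ states into groups of sizes $m_j$ with $m_j/m\to p_j$. Every state of group $j$ moves to $(j,1)$. The device of many states feeding a common successor also appears in \citet{antrobius}.

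Give weight $1/\tau^j_0$ to each state of group $j$, and weight $1/\tau^j_l$ to $(j,l)$. Let $T_m$ be the total weight, and let $d$ be the weights divided by $T_m$. To realize $(d,P)$ as an MDP, let action $a\in S$ lead to state $a$, and set $\mu(a|s)=d_a$ and $\pi(a|s)=P(s,a)$. Assumption~\ref{as:data} holds.

By \eqref{eq:path}, each state $s$ of group $j$ has $g_s(\lambda/T_m)=h_j(\lambda)$. The number of remaining states is fixed, and each has $|g_s|\le1/(1-\gamma)$. Therefore
\[
\frac{c_m+G(\lambda/T_m)}m\longrightarrow t'+\sum_jp_jh_j(\lambda)
\qquad\text{uniformly on }\Re\lambda>0 .
\]
The limit vanishes at $\lambda_0$. It is not identically zero, being positive on the positive real axis. By Hurwitz's theorem on zeros of holomorphic limits, $c_m+G$ has a zero with positive real part for all large $m$. By \eqref{eq:crit}, CTD diverges on this instance, a contradiction.
\end{proof}

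The unstable eigenvalue survives small perturbations, so the target chain in (b) can be taken to have strictly positive entries. Uncentered tabular TD converges on all these instances, because $-B$ is Hurwitz. The divergence is thus caused by centering.

For $\beta_k=\eta\alpha_k$ and $\gamma>\gamma_*$, the two theorems show that the largest interval $(0,\eta_m)$ that is safe on all tabular $m$-state instances satisfies $m\eta_m\to1/\ell(\gamma)$. By Lemma~\ref{lem:const}, the rule $\eta<(1-\gamma)/m$ is always safe, and its constant cannot be increased uniformly in $m$ and $\gamma$.

\section{Proof of Convergence of Corrected Off-policy CTDC}

This section turns to the gradient correction of \citet{sutton}. For auxiliary features $\psi_k=\psi(s_k)$, consider
\begin{equation}\label{eq:ctdc}
\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_k\rho_k\big[(\delta_k-\omega_k)\phi_k-\gamma\phi_k'\psi_k^\top v_k\big],\\
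v_{k+1}&=v_k+\zeta_k\rho_k\big[\delta_k-\omega_k-\psi_k^\top v_k\big]\psi_k,\\
\omega_{k+1}&=\omega_k+\beta_k\rho_k(\delta_k-\omega_k).
\end{aligned}
\end{equation}
We also allow \emph{sub-sampled data}: i.i.d.\ triples with $s_k\sim d$ for an arbitrary $d>0$, with $a_k\sim\pi(\cdot|s_k)$, and with $\rho_k$ replaced by $1$. The CTDC algorithm of \citet{chen} is \eqref{eq:ctdc} with $\psi=\phi$ on such data.

\begin{theorem}[Failure and repair of CTDC]\label{thm:ctdc}
Let the data be sub-sampled or satisfy Assumption~\ref{as:data}. Let the three step sizes satisfy Assumption~\ref{as:step}, with $\alpha_k=o(\zeta_k)$ and $\zeta_k=o(\beta_k)$.
\begin{enumerate}
\item[(a)] For $\psi=\phi$ there is a two-state instance, with $A$ and $C=\Phi^\top D\Phi$ nonsingular, on which $\theta_k$ is almost surely unbounded for almost every initialization, whenever the step sizes are sufficiently small.
\item[(b)] For $\psi=(\phi^\top,1)^\top$ and any instance with $A$ nonsingular, $\theta_k\to A^{-1}b$ almost surely from every initialization.
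\end{enumerate}
\end{theorem}

\begin{proof}
Expectations below are over $s\sim d$ and one transition under $\pi$. They give the mean increments in all three sampling models. Let $A$ be nonsingular. Then so is $\Sigma=\operatorname{Cov}(\phi)$, because a constant $p^\top\phi$ implies $p^\top A=0$. Hence $C_\psi=\E[\psi\psi^\top]$ is positive definite for both choices of $\psi$.

Define the affine functions $\omega(\theta)=\E\delta$ and $v(\theta)=C_\psi^{-1}\E[(\delta-\E\delta)\psi]$, and use the coordinates
\[
x=\theta-A^{-1}b,\qquad y_1=v-v(\theta),\qquad y_2=\omega-\omega(\theta).
\]
Since $\E[(\delta-\E\delta)\phi]=-Ax$, all three mean increments vanish at the origin. Those of $v$ and $\omega$ are $-\zeta_k(C_\psi y_1+y_2\E\psi)$ and $-\beta_ky_2$. So \eqref{eq:block} holds with $a_k=\alpha_k$ and
\[
J_k=-\begin{pmatrix}\zeta_kC_\psi&\zeta_k\E\psi\\0&\beta_k\end{pmatrix}.
\]
Indeed, $\zeta_k=o(\beta_k)$ gives $y^\top J_ky\le-\epsilon\zeta_k\|y\|^2$ for some $\epsilon>0$ and all large $k$, and $\zeta_k/\alpha_k\to\infty$.

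To find $H$, put $f=\psi^\top v(\theta)$. As $\psi$ contains $\phi$, we have $\E[f\phi]=\E[(\delta-\E\delta)\phi]=-Ax$. Therefore
\[
Hx=\E[(\delta-\E\delta)\phi]-\gamma\E[\phi'f]=\E[(\phi-\gamma\phi')f].
\]

For (b), the constant feature gives $\E f=0$. Thus $f=-(\phi-\E\phi)^\top\Sigma^{-1}Ax$ and $H=-A^\top\Sigma^{-1}A$. This matrix is Hurwitz, and Lemma~\ref{lem:sa}(i) applies.

For (a), we have $f=-\phi^\top C^{-1}Ax$, so
\begin{equation}\label{eq:wrong}
H=-A_0^\top C^{-1}A,\qquad A_0=\E[\phi(\phi-\gamma\phi')^\top].
\end{equation}
Take the two-state example used by \citet{chen}: $\Phi=(1,2)^\top$, $d=(\frac12,\frac12)^\top$, $\gamma=0.9$, zero rewards, and a target policy that always moves to the second state. Then $A=\frac14$, $C=\frac52$ and $A_0=-\frac15$, so $H=\frac1{50}>0$. By Lemma~\ref{lem:sa}(ii), $(\theta_k,v_k,\omega_k)$ is unbounded. If $\theta_k$ were bounded, then first $\omega_k$ and then $v_k$ would be bounded, since each is eventually updated by a convex combination with a bounded target. So $\theta_k$ is unbounded.
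\end{proof}

The proof of Theorem~5.1 in \citet{chen} uses the slow matrix $-A^\top C^{-1}A$. Equation \eqref{eq:wrong} shows that their update produces the uncentered matrix $A_0$ in the first factor.

\section{Conclusion and Future Work}

We extended the on-policy convergence theorem for CTD to its sharp off-policy limits. They are $\gamma^2\bar\rho\le1$ for arbitrary features and, at any fixed finite step-size ratio, $\gamma\le\gamma_*$ for tabular or aggregated features. Above $\gamma_*$, slow centering restores convergence for aggregated features, and the corrected CTDC algorithm handles all features with nonsingular $A$.

Three problems remain:

(1) finite-sample bounds in the range $\gamma\le\gamma_*$;

(2) step sizes whose ratio has no limit;

(3) the corresponding thresholds for $\lambda$-returns and for control.

\appendix

\section{Proof of Lemma~\ref{lem:sa}}\label{app:sa}

We use the Poisson equation method \citep{bmp} with quadratic Lyapunov and Chetaev functions \citep{khalil}.

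\subsection{A noise estimate}

Consider the homogeneous recursion, with all $g_j=0$. Take $n_0$ so large that $\|\sum_ja_k^jN_j(\xi)\|\le\frac12$ for all $k\ge n_0$ and all $\xi$. Start at time $n_0$ from a nonzero vector depending only on $\xi_0,\dots,\xi_{n_0-1}$. Let $F$ be smooth away from the origin, with $\nabla F(tZ)=\nabla F(Z)/t$ for $t>0$. We claim that
\begin{equation}\label{eq:noise}
F(Z_n)=F(Z_{n_0})+\sum_{k=n_0}^{n-1}\nabla F(Z_k)^\top M_kZ_k+\mathcal E_n,
\end{equation}
where $\mathcal E_n$ converges almost surely and $\E\sup_n|\mathcal E_n|\to0$ as $n_0\to\infty$.

Put $\bar a_k=\sum_ja_k^j$. The Hessian of $F$ is $O(\|Z\|^{-2})$, so the Taylor remainder in one step is $O(\bar a_k^2)$, uniformly in $Z_k$. It remains to control, for each $j$, the sum of $a_k^jf(Z_k,\xi_k)$, where
\[
f(Z,\xi)=\nabla F(Z)^\top(N_j(\xi)-\E N_j)Z
\]
is bounded. For i.i.d.\ data the summands are martingale differences of size $O(\bar a_k)$.

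For a Markov chain with kernel $\mathcal P$, irreducibility gives a solution of $\hat N-\mathcal P\hat N=N_j-\E N_j$. The function $\hat f(Z,\xi)=\nabla F(Z)^\top\hat N(\xi)Z$ is smooth and homogeneous of degree zero in $Z$. So it is bounded, and $\hat f(Z_{k+1},\xi)-\hat f(Z_k,\xi)=O(\bar a_k)$. Write
\begin{align*}
a_k^jf(Z_k,\xi_k)={}&a_k^j\big[\hat f(Z_k,\xi_{k+1})-\mathcal P\hat f(Z_k,\xi_k)\big]\\
&+\big[a_k^j\hat f(Z_k,\xi_k)-a_{k+1}^j\hat f(Z_{k+1},\xi_{k+1})\big]\\
&+\big[a_{k+1}^j\hat f(Z_{k+1},\xi_{k+1})-a_k^j\hat f(Z_k,\xi_{k+1})\big].
\end{align*}
The first term is a martingale difference of size $O(\bar a_k)$. The second telescopes. The third is $O(|a_{k+1}^j-a_k^j|+\bar a_k^2)$, which is summable. In both sampling models the claim follows from $L^2$ martingale convergence and Doob's inequality.

\subsection{Part (i)}

Choose $Q_1\succ0$ with $Q_1H+H^\top Q_1=-2I$. Put $Q=\diag(Q_1,I)$ and $q(Z)=Z^\top QZ$. By \eqref{eq:block}, for large $k$,
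\[
Z^\top QM_kZ\le a_k\big[-(1-o(1))\|x\|^2+O(\|x\|\|y\|+\|y\|^2)-\nu_k\|y\|^2\big]\le-\tfrac12a_k\|Z\|^2 .
\]
Make the recursion homogeneous by appending a constant coordinate $t=1$. Since $\E g_j=0$, its mean matrix is $\diag(M_k,0)$. Apply \eqref{eq:noise} to $F=\log(t^2+q(Z))$.

Along the iterates $F\ge0$, and the $k$th drift term is at most $-a_k\|Z_k\|^2/(1+q(Z_k))$. So, almost surely, $q(Z_k)$ has a finite limit and $\sum_ka_k\|Z_k\|^2/(1+q(Z_k))<\infty$. As $\sum a_k=\infty$, the limit is zero.

\subsection{Part (ii)}

Choose $\sigma>0$ such that $H-\sigma I$ has an eigenvalue with positive real part and none on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $Q_1$, positive definite on the unstable subspace, with $x^\top Q_1(H-\sigma I)x\ge\|x\|^2$.

Put $Q=\diag(Q_1,-I)$ and $q(Z)=Z^\top QZ$. If $q(Z)\ge0$, then $x^\top Q_1x\ge0$, so $x^\top Q_1Hx\ge\|x\|^2$. By \eqref{eq:block}, there is $K>0$ such that, for all large $k$,
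\begin{equation}\label{eq:cone}
q(Z)\ge0\quad\Longrightarrow\quad Z^\top QM_kZ\ge\tfrac12a_k\|Z\|^2
\quad\text{and}\quad Z^\top M_kZ\le Ka_k\|Z\|^2 .
\end{equation}
Let $F_0(Z)=q(Z)/\|Z\|^2$. By \eqref{eq:cone}, $\nabla F_0(Z)^\top M_kZ\ge0$ whenever $0\le F_0(Z)\le1/(2K)$. Fix a vector $Z^\circ$ and $p>0$ with $4p\le\min\{F_0(Z^\circ),1/(2K)\}$.

Run the homogeneous recursion from $Z_{n_0}=Z^\circ$, with $n_0$ so large that $F_0$ changes by at most $p$ in each step. Let $\Omega_{n_0}$ be the event that $\sup_n|\mathcal E_n|\le p/2$ in \eqref{eq:noise} for $F_0$. Its probability tends to one as $n_0\to\infty$.

On $\Omega_{n_0}$ we have $F_0(Z_n)\ge2p$ for all $n\ge n_0$. Otherwise, let $n$ be the first violation, and let $l<n$ be the last index with $F_0(Z_l)\ge4p$. Then $F_0(Z_{l+1})\ge3p$, and the drift terms with $l<k<n$ are nonnegative. So \eqref{eq:noise} gives $F_0(Z_n)\ge2p$, a contradiction.

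Now let $\varphi$ be a smooth function on $\mathbb R$ that equals $\log$ on $[p,\infty)$. Apply \eqref{eq:noise} to $F=\varphi(F_0)+\log\|Z\|^2$. On $\Omega_{n_0}$ this function equals $\log q$ near every iterate, so its drift terms are at least $a_k/\|Q\|$ by \eqref{eq:cone}. Hence $\|Z_n\|\to\infty$ almost surely on $\Omega_{n_0}$.

For a fixed data sequence, the vectors $Z_0$ with bounded homogeneous orbit form a subspace. The first $n_0$ updates are invertible, so this subspace is proper almost surely on $\Omega_{n_0}$. Letting $n_0\to\infty$, it is proper almost surely. The initial vectors with bounded orbit under the original affine recursion form a coset of this subspace or the empty set. They therefore have Lebesgue measure zero, and Fubini's theorem finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:const}}\label{app:num}

Since $t\mathcal Z\subset\mathcal Z$ for $0\le t\le1$, the sets $\mathcal W_\gamma$ increase with $\gamma$. So $\kappa$ is nonincreasing. It is continuous, because the defining series are equicontinuous in $\gamma$ on compact subsets of $[0,1)$. The assertions about $\gamma_*$ therefore follow from $\kappa(0.85)<0<\kappa(0.84)$, which we now prove.

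\subsection{Upper bound}

Let $\gamma=0.85$. Taking all $z_j=1$ gives $20/3\in\mathcal W_\gamma$. The maps $w\mapsto1+\gamma w/(1+\ii\tau)$ preserve $\mathcal W_\gamma$. Applying six of them in turn to $20/3$ gives, to three decimals,
\[
\begin{array}{c|rrrrrr}
\tau&1/5&1/4&1/3&1/2&3/4&4/3\\\hline
\Re w&6.449&5.941&4.994&3.318&1.233&-0.030\\
-\Im w&1.090&2.162&3.169&3.852&3.450&1.559
\end{array}
\]
Each map is a $0.85$-contraction, so even rounding at every step would cause a total error below $0.005$. Hence $\kappa(0.85)<0$.

\subsection{Lower bound}

Let $\gamma=21/25$. For $|x|\le\pi$, put $f_n(x)=\cos^n(x/n)$ and define the even functions
\[
F(x)=\tfrac{25}4f_{5/2}(x),\qquad F_1(x)=\cos x+\tfrac{21}4f_{7/2}(x),\qquad\Delta=F-F_1 .
\]

\emph{Step 1: comparison of $F$ and $F_1$.} Differentiation gives $f_n''+f_n=\frac{n-1}n\cos^{n-2}(x/n)$. Thus $\Delta(0)=\Delta'(0)=0$ and
\[
\Delta''+\Delta=\tfrac{15}4\big[\cos^{1/2}(2x/5)-\cos^{3/2}(2x/7)\big].
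\]
The function $-\log\cos t$ is a power series in $t^2$ with positive coefficients and leading term $t^2/2$. Also $-\log\cos(2\pi/5)<1.175$. So, for $0\le x\le\pi$,
\[
-\log\cos(2x/5)\le1.175\,\frac{x^2}{\pi^2}\le\frac6{49}x^2\le-3\log\cos(2x/7).
\]
Hence $\Delta''+\Delta\ge0$ on $[0,\pi]$. Variation of constants gives
\[
\Delta(x)\ge\Delta(x_0)\cos(x-x_0)+\Delta'(x_0)\sin(x-x_0),\qquad0\le x_0\le x\le\pi .
\]
Taking $x_0=0$ shows $F_1\le F$. At $x_0=\pi/2$ we have $F=3.679\ldots$, $F_1=3.644\ldots$ and $\Delta'=0.081\ldots$. So on $[\pi/2,\pi]$ we have $\Delta\ge0.03$ and $F\le3.7$, which gives
\begin{equation}\label{eq:gain}
F_1\le0.992\,F\qquad\text{on }[\pi/2,\pi].
\end{equation}

\emph{Step 2: an invariant bound.} Let $0\le a\le\pi/2$ and $x,y\in[-\pi,\pi]$, with $y\equiv x-a$ modulo $2\pi$. Then $|x|\le a+|y|\le3\pi/2$. Concavity of $\log\cos$ gives
\begin{equation}\label{eq:jensen}
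\gamma\cos a\;F(y)\le\tfrac{21}4\cos^{7/2}\Big(\frac{a+|y|}{7/2}\Big)\le\tfrac{21}4f_{7/2}(x).
\end{equation}
Suppose that $\Re(e^{\ii y}w')\le F(y)$ for all $|y|\le\pi$, and let $w=1+\gamma e^{-\ii a}\cos a\;w'$. By \eqref{eq:jensen},
\[
\Re(e^{\ii x}w)\le F_1(x)\le F(x)\qquad\text{for all }|x|\le\pi .
\]
The hypothesis holds for $w'=0$. By induction, every terminating series with entries on the arc satisfies the bound with $F_1$.

\emph{Step 3: conclusion.} Write such a series as $w=1+\gamma e^{-\ii a}\cos a\;w'$, where $w'$ is another such series. By \eqref{eq:gain} and \eqref{eq:jensen},
\[
1-\Re w\le\gamma\cos a\;F_1(\pi-a)\le0.992\cdot\tfrac{21}4\cos^{7/2}(2\pi/7)<0.992\cdot1.005<0.997 .
\]
Passing to limits gives $\kappa(0.84)\ge0.003$.

\subsection{The critical ratio}

Every point of $\mathcal R_\gamma$ has modulus at most $1/(1-\gamma)$, so $(1-\gamma)\ell(\gamma)\le1$.

For the limit, fix $\vartheta\in(0,2\pi)$ and $n\ge4$. Take $z_0=\dots=z_{n-1}=e^{-\ii\vartheta/n}\cos(\vartheta/n)$ and $z_j=1$ for $j\ge n$. As $\gamma\to1$,
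\[
(1-\gamma)\sum_{k\ge0}\gamma^kz_0\cdots z_k\longrightarrow e^{-\ii\vartheta}\cos^n(\vartheta/n),
\]
and the right side tends to $e^{-\ii\vartheta}$ as $n\to\infty$. Apply this with $\vartheta=\pi\pm\epsilon$. The two resulting points of $(1-\gamma)\mathcal R_\gamma$ lie on opposite sides of the real axis, and the segment between them lies in $(1-\gamma)\mathcal R_\gamma$. Hence $\liminf_{\gamma\to1}(1-\gamma)\ell(\gamma)\ge\cos\epsilon$ for every small $\epsilon>0$. \qed

\end{document}
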